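# Gaussian Particle Flow on Low-Dimensional Targets: Lower Bounds and a Variance Peak at D+1 Particles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian Particle Flow recovers a $D$-dimensional Gaussian target exactly from $D+1$ particles, and it has been suggested that few particles suffice for targets near a low-dimensional set. This paper shows that one non-Gaussian coordinate can destroy both properties. We study the limit of the continuous-time flow, started from $N$ Gaussian draws, on the product of a fixed analytic marginal and a Gaussian factor that is narrow when $N\le D$. For a logistic marginal, whose variance is $\pi^2/3$, and $18\le N\le D+1$, the flow almost surely reports the variance $N-1$ to within $10^{-5}$. For a class of super-Gaussian log-concave marginals, the reported variance has order $N/\max(1,N-D)$ up to a logarithm, with high probability. The upper bound holds for all log-concave marginals in this setting. For a quartic marginal, the excess KL divergence is at least of order $D/N$ with high probability when $D+1\le N\le cD^2$. Finally, for marginals dominated by a Gaussian and $N\le D+1$, the global minimizers of the empirical free energy approach the best Gaussian rejection-sampling envelope as $N$ grows.

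## 1. Introduction

Gaussian variational inference replaces an intractable posterior by the nearest Gaussian in *Kullback-Leibler* **(KL)** divergence (Opper and Archambeau, 2009). The required expectations can be estimated with fresh samples at each step, or with one set of particles that moves with the approximation. *Gaussian Particle Flow* **(GPF)**, due to Galy-Fajou et al. (2020), takes the second route. For Gaussian targets, its authors prove that $D+1$ particles give the exact answer and that fewer particles recover part of the covariance spectrum. On this basis they suggest that few particles may be adequate when the target concentrates near a low-dimensional set. They leave open the effect of using an empirical free energy.

In this work we test the suggestion on particularly favorable targets. These are Gaussian in all but $r$ directions, with $r$ fixed, and can lie arbitrarily close to an $r$-dimensional subspace. We prove that the flow converges, and that the ambient dimension still controls its error. For a logistic marginal the error grows with the number of particles, and $N=D+1$ is, up to a constant factor, the worst choice. For a quartic marginal no fixed ratio $N/D>1$ removes the bias. We also identify the objective that GPF approximates with $N\le D+1$ particles. It is a Rényi divergence of order infinity, with its arguments in the opposite order to the KL objective.

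These results have a common cause. GPF moves its particles by affine maps, but when $N\le D+1$ every configuration is an affine image of the initial one. The Gaussian coordinates only constrain two moments, so the other coordinates of the particles can take any shape.

## 2. Gaussian Particle Flow on Low-Dimensional Targets

### 2.1. Particle dynamics

Let the target be $p(x)\propto e^{-\varphi(x)}$ on $\mathbb R^D$. We write $\langle f\rangle=\frac1N\sum_i f_i$ for an average over particles and $\langle f\rangle_J=\frac1N\sum_{i\in J}f_i$ for the contribution of a subset. The particles start as independent draws from any nondegenerate Gaussian and follow

$$\frac{dx_i}{dt}=-\langle\nabla\varphi\rangle-\left(\langle\nabla\varphi(x)(x-m)^\top\rangle-I\right)(x_i-m),\qquad m=\langle x\rangle. \tag{1}$$

The output is the Gaussian with the empirical mean and covariance. Appendix A discusses earlier analyses.

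Each coordinate of the cloud is a vector in $\mathbb R^N$. Let $W$ be the span of the $D$ initial coordinate vectors and the all-ones vector $\mathbf 1$. Almost surely $W$ has dimension $n+1$ and codimension $k$, where

$$n=\min(N-1,D),\qquad k=\max(N-D-1,0).$$

Choose $\xi_1,\dots,\xi_N\in\mathbb R^n$ with $\langle\xi\xi^\top\rangle=I$ whose coordinate vectors span $W\cap\mathbf 1^\perp$. Then $x_i=m+\Gamma\xi_i$ with $\Gamma\in\mathbb R^{D\times n}$ of rank $n$. The empirical free energy is

$$\mathcal F(m,\Gamma)=\langle\varphi(m+\Gamma\xi)\rangle-\tfrac12\log\det\Gamma^\top\Gamma .$$

Since $\partial_\Gamma\mathcal F=\langle\nabla\varphi\,\xi^\top\rangle-\Gamma(\Gamma^\top\Gamma)^{-1}$, Equation (1) becomes

$$\frac{dm}{dt}=-\partial_m\mathcal F,\qquad \frac{d\Gamma}{dt}=-(\partial_\Gamma\mathcal F)\,\Gamma^\top\Gamma. \tag{2}$$

### 2.2. Targets

Split $x=(s,y)\in\mathbb R^r\times\mathbb R^{D-r}$ and take

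$$\varphi(s,y)=V(s)+\tfrac12y^\top\Sigma^{-1}y,\qquad\Sigma\succ0. \tag{3}$$

The following assumptions hold throughout.

* $N\ge r+1$, and $V$ is real-analytic with $V(s)\ge a|s|-b$ for some $a,b>0$.
* If $N\le D$, the Gaussian factor is narrow: $\nabla^2V\preceq\beta I$ and $\Sigma\prec\beta^{-1}I$ for some $\beta>0$. If $N\ge D+1$, then $\Sigma$ is arbitrary.

Let $p_s\propto e^{-V}$ be the marginal of interest. The KL-optimal Gaussian for (3) factorizes, by subadditivity of entropy, so its $s$-marginal does not depend on $D$ or $\Sigma$. The marginal reported by GPF is

$$q_s=\mathcal N(\mu,S),\qquad \mu=\langle s\rangle,\qquad S=\langle(s-\mu)(s-\mu)^\top\rangle .$$

The letters $c$ and $K$ denote positive constants that may change between occurrences. They depend only on $V$ and $r$.

### 2.3. Reduced free energy

Call $(s_1,\dots,s_N)$ *admissible* if its coordinate vectors lie in $W$ and $S\succ0$. On admissible configurations define

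$$\mathcal E=\langle V\rangle-\tfrac12\log\det(2\pi eS).$$

We call a critical point *stable* if its Hessian is positive semidefinite.

**Proposition 1** *Almost surely, the flow converges to a stable point of $\mathcal F$. The $s$-coordinates of every stable point of $\mathcal F$ form a stable point of $\mathcal E$. Those of every global minimizer of $\mathcal F$ form a global minimizer of $\mathcal E$.*

**Proof:** See Appendix B.

For $N\le D+1$ we have $W=\mathbb R^N$. The reduced problem then retains nothing of the Gaussian shape of the initial sample.

### 2.4. Fixed points for non-Gaussian targets

We begin with a case in which the limit can be computed.

**Theorem 1** *Let $r=1$ and $V(s)=2\log\cosh(s/2)$, so that $p_s$ is the standard logistic density. Let $18\le N\le D+1$. Almost surely, in the limit of the flow, $N-1$ particles share one value of $s$ in $(-1,1)$, the last particle is at distance more than $N$ from them, and*

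$$N-1<S<N-1+10^{-5}.$$

**Proof:** See Appendix C.

To cover every $N$ and any fixed $r$, set

$$\rho=\frac{N}{\max(1,N-D)}=\frac N{k+1},\qquad \bar\rho=\min\{N,\ \rho\log(e\rho)\}.$$

We say that $V$ satisfies **(H)** if $\nabla V(s)$ and $s^\top\nabla^2V(s)s$ are bounded and

$$\Delta(s):=s^\top\nabla V(s)-s^\top\nabla^2V(s)s>0\qquad(s\ne0).$$

The inequality makes $t\mapsto V(\sqrt t\,s)$ strictly concave. It is a radial form of super-Gaussianity (Palmer et al., 2005).

**Theorem 2** *Let $V$ be convex. The following hold with probability at least $1-K/N$, and with probability one if $N\le D+1$.*

*(a) The limit of the flow satisfies $S\preceq K\bar\rho\, I$.*

*(b) Under (H), the limit also satisfies $S\succeq c\rho\, I$.*

*(c) If $\nabla V$ is bounded, every global minimizer of $\mathcal F$ satisfies $c\bar\rho\, I\preceq S\preceq K\bar\rho\, I$.*

**Proof:** See Appendix D.

The bounds for the flow match when $N\le D+1$ and differ by at most a logarithm otherwise. Part (c) shows that the logarithm is necessary in any upper bound that covers all stable points.

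For $N\ge2D$ the reported variance is bounded. It can still be inaccurate.

**Theorem 3** *Let $r=1$ and $V(s)=s^4/4$. There is $c_0>0$ such that, for $D+1\le N\le c_0D^2$, the limit of the flow satisfies*

$$\mathrm{KL}[q_s\|p_s]-\min_{q\ \mathrm{Gaussian}}\mathrm{KL}[q\|p_s]\ \ge\ c\,\frac DN$$

*with probability at least $1-K/N$.*

**Proof:** See Appendix E.

In this range, fitting two parameters to KL accuracy $\varepsilon$ therefore takes at least of order $D/\varepsilon$ particles. The proofs of Theorems 1–3 use only the stability of the limit. They apply to any optimizer that reaches a stable point of $\mathcal F$.

Our last result identifies what $\mathcal F$ approximates when particles are few. Define $D_\infty[p_s\|q]=\log\sup_s p_s(s)/q(s)$. This is the logarithm of the expected number of proposals in rejection sampling from $q$.

**Theorem 4** *Suppose $V(s)\ge a|s|^2-b$ for some $a,b>0$, and let $q_\infty$ be the unique Gaussian minimizing $D_\infty[p_s\|q]$. Keep $V$ fixed and let $N\to\infty$ with $N\le D+1$. Then global minimizers of $\mathcal F$ satisfy $\mathrm{KL}[q_s\|q_\infty]\to0$.*

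**Proof:** See Appendix F.

## 3. Examples

**Targets near a subspace** Take a logistic coordinate and append at least 48 independent Gaussian coordinates of arbitrarily small variance. With 50 particles, GPF reports a variance of about $49$, against the true value $3.29$.

Condition (H) also holds for $V(s)=\sqrt{1+|s|^2}$, and for $V(s)=\sum_j\log\cosh(w_j^\top s)$ when the $w_j$ span $\mathbb R^r$. For these marginals, Theorem 2 gives the following orders for every eigenvalue of $S$, with high probability.

| Particles | Lower bound | Upper bound |
|---|---|---|
| $N\le D+1$ | $N$ | $N$ |
| $N=D+\lceil\sqrt D\rceil$ | $\sqrt D$ | $\sqrt D\log D$ |
| $N\ge2D$ | $1$ | $1$ |

We have $\mathbb E_{q_s}V\ge c\|S\|^{1/2}-K$, while the entropy of $q_s$ is at most $\frac r2\log\|S\|+K$. Hence $\mathrm{KL}[q_s\|p_s]\ge c\sqrt\rho-K$.

**Gaussian priors and Lipschitz log-likelihoods** A Gaussian prior keeps the variance bounded, but the reported covariance can then lose its dependence on the data. We call a function *strictly unimodal* if it increases strictly up to some point and decreases strictly afterwards.

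**Corollary 1** *Let $V(s)=\frac12s^\top T^{-1}s+\ell(s)$, with $T\succ0$ and $\ell$ convex and $L$-Lipschitz. Let $\hat s$ minimize $V$.*

*(a) The Gaussian of Theorem 4 is $q_\infty=\mathcal N(\hat s,T)$.*

*(b) If $r=1$, $\ell''$ is strictly unimodal and $3\le N\le D+1$, then almost surely the limit of the flow satisfies*
$$0\le1-S/T\le2L\sqrt{2T/(N-2)}.$$

**Proof:** See Appendix F for (a) and Appendix C for (b).

Bayesian logistic regression with an isotropic Gaussian prior has the form (3), with $s$ in the span of the covariates. For fixed data and $N=D+1\to\infty$, global minimizers thus report the *prior* covariance on that span. Part (b) gives the same conclusion for the flow itself when all observations share one covariate vector.

## 4. Conclusion

Low intrinsic dimension does not make GPF accurate with few particles. On the targets studied here, its variance can grow linearly up to $N=D+1$, and a bias can persist at every fixed ratio $N/D>1$.

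The results concern infinite-time limits, so they do not rule out benefits from early stopping. For $N>D+1$ we have not determined where the flow falls between $\rho$ and $\bar\rho$. Theorem 4 concerns global minimizers, which the flow need not reach.

## Appendix A. Related Work

**Linear particle flows** The exactness and low-rank results of Galy-Fajou et al. (2020, 2021) concern Gaussian targets. The low-rank form of $\mathcal F$ follows their journal version. Liu and Wang (2018) prove exactness on Gaussian targets for *Stein Variational Gradient Descent* **(SVGD)** with a linear kernel. Liu et al. (2023) place GPF in the bilinear-kernel SVGD family. They obtain finite-particle guarantees for Gaussian targets and mean-field guarantees for more general ones. Balasubramanian et al. (2026) prove time-uniform $N^{-1/2}$ moment bounds for the bilinear kernel on Gaussian targets, and transfer them to other targets by changing the kernel. Our results concern finitely many particles under the unchanged linear flow on non-Gaussian targets.

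**Failures with few samples** Giordano et al. (2024) show that the fixed-draw full-rank objective degenerates with fewer draws than dimensions; see also Burroni et al. (2023). That failure already occurs for Gaussian targets. GPF avoids it by computing the entropy from the particles, and $\mathcal F$ has a minimizer in all our cases. Ba et al. (2022) study variance underestimation by SVGD with radial kernels.

**Related ideas** Bickel et al. (2018) show that a Gaussian cloud has markedly non-Gaussian projections when its dimension is comparable to its size. Our results describe which projections GPF selects. The peak at $N=D+1$ resembles the interpolation peak in double descent (Belkin et al., 2019). The quantity $\bar\rho$ comes from the width estimates of Kashin (1977) and Garnaev and Gluskin (1984). The dimension count in Appendix D is analogous to proofs that concave penalties have sparse local minima (Rao and Kreutz-Delgado, 1999). Ivanov and Tsiutsiurupa (2020) establish existence and uniqueness of minimal Gaussian envelopes for log-concave functions dominated by a Gaussian. Appendix F adapts the classical duality between optimal designs and enclosing ellipsoids (Kiefer and Wolfowitz, 1960; Titterington, 1975).

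## Appendix B. Convergence and the reduced free energy

### B.1. Convergence to a stable point

Equation (2) is the gradient flow of the analytic function $\mathcal F$ for the metric $|dm|^2+\mathrm{tr}(d\Gamma(\Gamma^\top\Gamma)^{-1}d\Gamma^\top)$. Because $\varphi$ grows at least linearly, $\mathcal F\to\infty$ when $(m,\Gamma)$ becomes large or $\Gamma$ loses rank. The sublevel sets are therefore compact, and the flow exists for all positive times. By Łojasiewicz's theorem, a precompact gradient trajectory of an analytic function converges to a critical point (see Absil et al., 2005).

At a critical point that is not stable, the linearized flow has a positive eigenvalue. The center-stable manifold theorem (Shub, 1987, Theorem III.7) then gives a neighborhood in which all orbits that never leave lie in a submanifold of positive codimension. Countably many such neighborhoods cover these critical points. Taking preimages under the flow at integer times shows that the initial conditions converging to them form a null set, as in Lee et al. (2019).

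This holds for each $W$. The clouds of rank $n$ form a smooth bundle over the possible $W$, with fibers parametrized by $(m,\Gamma)$. By Fubini's theorem, the exceptional initial clouds have probability zero.

### B.2. Removing the Gaussian coordinates

At a stable point, let $X$ consist of the first $r$ rows of $\Gamma$ and $Y$ of the others. Then $S=XX^\top$. With $M=X^\top X+Y^\top Y$, stationarity in $Y$ reads

$$\Sigma^{-1}Y=YM^{-1}. \tag{4}$$

We claim that $S\succ0$ and $YX^\top=0$.

If $N\ge D+1$, then $\Gamma$ is invertible, so $S\succ0$. The identity $\Gamma M^{-1}\Gamma^\top=I$ gives $YM^{-1}X^\top=0$, and (4) proves the claim.

Now let $N\le D$. By (4), $Y^\top YM=Y^\top\Sigma Y$ is symmetric, so $Y^\top Y$ commutes with $M$ and with $X^\top X$. After rotating the $\xi_i$, we may assume that the columns $X_j$ are pairwise orthogonal and that the columns $Y_j$ are too. Equation (4) becomes $\Sigma Y_j=\lambda_jY_j$, where $\lambda_j=|X_j|^2+|Y_j|^2$.

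Fix $j$ with $Y_j\neq0$. Then $\lambda_j<1/\beta$. Suppose some $w\ne0$ is orthogonal to all $X_l$ with $l\ne j$. Choose $\alpha$ so that $v=(w,\alpha Y_j)$ is orthogonal to column $j$ of $\Gamma$. It is also orthogonal to the other columns. Adding $tv$ to column $j$ thus multiplies $\det M$ by $1+t^2|v|^2/\lambda_j$. The second derivative of $\mathcal F$ at $t=0$ is at most

$$\beta|w|^2+\frac{\alpha^2|Y_j|^2}{\lambda_j}-\frac{|v|^2}{\lambda_j}=\left(\beta-\frac1{\lambda_j}\right)|w|^2<0,$$

which contradicts stability. So the $X_l$ with $l\neq j$ span $\mathbb R^r$. This gives $S\succ0$ and $X_j=0$. Since this holds whenever $Y_j\ne0$, we get $YX^\top=\sum_jY_jX_j^\top=0$. In the remaining case $Y=0$, the matrix $X$ has rank $n\ge r$ and the claim again holds.

The row spaces of $X$ and $Y$ are therefore orthogonal complements. Every admissible configuration has the form $s_i'=\mu'+X'\xi_i$ with $X'$ of rank $r$. Choose an orthogonal matrix $O$ carrying the row space of $X$ to that of $X'$. Put $Y'=YO^\top$ and keep the mean of $y$ fixed. The Gaussian term of $\mathcal F$ is unchanged, and $\det M'/\det M=\det S'/\det S$. Hence

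$$\mathcal F'-\mathcal F=\mathcal E'-\mathcal E .$$

Near $X$, the matrix $O$ can be chosen smoothly, with $O=I$ at $X$. Both stability and global minimality thus pass from $\mathcal F$ to $\mathcal E$. This proves Proposition 1. ∎

### B.3. Stability conditions

Put $P=S^{-1}$ and define the residuals

$$h_i=\nabla V(s_i)-P(s_i-\mu).$$

Perturb $s_i$ to $s_i+tu_i$, where the coordinate vectors of $u$ lie in $W$. The covariance becomes $S+tB+t^2\mathrm{Cov}(u)$, with $B=\langle u(s-\mu)^\top+(s-\mu)u^\top\rangle$.

The first derivative of $\mathcal E$ is $\langle u^\top h\rangle$. At a stable point, the coordinate vectors of $h$ therefore lie in $W^\perp$, and $h=0$ if $N\le D+1$. Testing against $\mathbf 1$ and the coordinates of $s$ gives

$$\langle\nabla V\rangle=0,\qquad\langle\nabla V(s)(s-\mu)^\top\rangle=I. \tag{5}$$

The second derivative gives

$$\langle u^\top(\nabla^2V-P)u\rangle+\langle u\rangle^\top P\langle u\rangle+\tfrac12\mathrm{tr}(PBPB)\ge0. \tag{6}$$

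## Appendix C. Fixed points for one non-Gaussian coordinate ($N\le D+1$)

Let $r=1$, let $3\le N\le D+1$, and suppose $V''$ is strictly unimodal. Call particle $i$ an *outlier* if $V''(s_i)<P$. Three outliers would support a nonzero $u$ with $\langle u\rangle=\langle us\rangle=0$, violating (6). So there are at most two.

On the interval $\{V''\ge P\}$, the function $V'(s)-P(s-\mu)$ is strictly increasing. Since $h=0$, all other particles share one value $s_0$. By Cauchy–Schwarz,

$$\langle|s-s_0|\rangle^2\le\tfrac2N\langle(s-s_0)^2\rangle\le\tfrac2N\left(S+\langle|s-s_0|\rangle^2\right),$$

and therefore

$$\langle|s-s_0|\rangle^2\le\frac{2S}{N-2}. \tag{7}$$

**Proof of Theorem 1** Here $V'=\tanh(s/2)$ and $V''=\frac12(1-V'^2)\le2e^{-|s|}$. Equation (5) gives $1=\langle V'(s)(s-s_0)\rangle\le\langle|s-s_0|\rangle$, so (7) implies $S\ge(N-2)/2\ge8$. Also $|s|-sV'(s)=2|s|/(e^{|s|}+1)\le1$, so $|\mu|\le\langle|s|\rangle\le2$.

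An outlier has $|V'(s_i)|\ge V'(s_i)^2>1-2/S$. Since $s_i-\mu=SV'(s_i)$, it has $|s_i|>S-4$, and hence

$$V''(s_i)<2e^{4-S}\le P/2 .$$

Two outliers would support a nonzero $u$ with $B=0$. The left side of (6) would then be at most $P(-\frac12+\frac2N)\langle u^2\rangle<0$. Since $S>0$, there is exactly one outlier, say $s_1$.

Equation (5) now reads

$$V'(s_1)+(N-1)V'(s_0)=0,\qquad V'(s_1)(s_1-s_0)=N.$$

Thus $|s_0|<1$, $|s_1-s_0|>N$ and $|s_1|>N-1$. Finally,

$$S=\frac{N-1}{N^2}(s_1-s_0)^2=(N-1)\coth^2(s_1/2)=N-1+\frac{N-1}{\sinh^2(s_1/2)}.$$

The last term is at most $17/\sinh^2(17/2)<10^{-5}$. ∎

**Proof of Corollary 1(b)** By (5),
$$1-S/T=\mathrm{Cov}(\ell'(s),s)=\langle(\ell'-\langle\ell'\rangle)(s-s_0)\rangle.$$
This is nonnegative because $\ell'$ is increasing, so $S\le T$. It is also at most $2L\langle|s-s_0|\rangle$, and (7) completes the proof. ∎

## Appendix D. Growth of the covariance

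### D.1. Random subspaces

Let $Q$ be an $N\times j$ standard Gaussian matrix with rows $z_i$. We use three known facts.

* **(F1)** With probability at least $1-e^{-t^2/2}$, $\|Q\|\le\sqrt N+\sqrt j+t$ (Vershynin, 2018, Section 7.3, with Gaussian concentration).
* **(F2)** With probability at least $1-1/N$, the fraction of the $z_i$ in every half-space is within $K\sqrt{(j+\log N)/N}$ of its Gaussian measure. This is the VC bound (Vershynin, 2018, Section 8.3) combined with the bounded differences inequality.
* **(F3)** Let $1\le j<N$ and $R_j=N\min\{1,\log(eN/j)/j\}$. With probability at least $1-2e^{-cj}$, every $f\in\ker Q^\top$ satisfies $\langle f^2\rangle\le KR_j\langle|f|\rangle^2$. Conversely, every subspace of codimension $j$ contains a nonzero $f$ with $\langle f^2\rangle\ge cR_j\langle|f|\rangle^2$ (Kashin, 1977; Garnaev and Gluskin, 1984; see Foucart and Rauhut, 2013, Chapters 9–10).

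Suppose $k\ge1$. Under Gaussian initialization, $W^\perp$ is a uniformly random $k$-dimensional subspace of $\mathbf 1^\perp$. Taking $j=k$, we may therefore represent it as

$$W^\perp=\left\{\left((z_i-\langle z\rangle)^\top\lambda\right)_{i\le N}:\lambda\in\mathbb R^k\right\}. \tag{8}$$

Put $K_0=r(r+3)/2$.

**Lemma 1** *If $\rho$ exceeds a constant depending on $r$, the following holds with probability at least $1-K/N$. For every $f\in W^\perp$ and every set $J$ with $|J|\le K_0(k+1)$ such that $|f_i|\le1$ outside $J$,*

$$\langle f^2\rangle\le K/\log\rho,\qquad\langle f^2\rangle_J\le K/\rho .$$

**Proof:** Note that $\log N\le(k+1)\log(e\rho)$. By (F1) we may assume $\|Q\|\le3\sqrt N$, which gives $|\langle z\rangle|\le3$.

There are at most $(e\rho)^l$ sets of size $l=K_0(k+1)$. Apply (F1) to the corresponding submatrices with $t^2=4l\log(e\rho)$. With probability at least $1-1/N$, for all $\lambda$ and all $|J|\le l$,

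$$\langle(z^\top\lambda)^2\rangle_J\le K|\lambda|^2\log(e\rho)/\rho. \tag{9}$$

For $\lambda\ne0$ and large $\rho$, the half-space $\{z^\top\lambda\ge\frac12|\lambda|\sqrt{\log\rho}\}$ has Gaussian measure at least $\rho^{-1/4}$. The error in (F2) is at most $K\sqrt{\log(e\rho)/\rho}$. Every such half-space therefore contains more than $l$ of the $z_i$, including one with $i\notin J$.

Write $f$ as in (8). That index gives $1\ge|\lambda|(\frac12\sqrt{\log\rho}-3)$, so $|\lambda|^2\le K/\log\rho$. The first bound follows from $\langle f^2\rangle\le9|\lambda|^2$. The second follows from (9) and $|\langle z\rangle|\le3$. ∎

### D.2. Upper bound

Consider any stable configuration. Convexity and (5) give $\langle V\rangle-V(0)\le\langle s^\top\nabla V\rangle=r$. The linear growth of $V$ then gives

$$|\mu|\le\langle|s|\rangle\le K. \tag{10}$$

For a unit vector $v$, let $f_i=v^\top(s_i-\mu)$. Then $v^\top Sv=\langle f^2\rangle\le N\langle|f|\rangle^2\le KN$.

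Fix a large constant $K'$. If $k\le K'\log N$, then $\bar\rho\ge cN$ and this bound suffices. Otherwise (F3) holds with probability at least $1-2/N$. By (8), $f\in W\cap\mathbf 1^\perp\subset\ker Q^\top$, so $\langle f^2\rangle\le KR_k\le K\bar\rho$. This proves Theorem 2(a).

### D.3. Lower bound

Assume (H) and let $L=\sup|\nabla V|$. By (5) and Cauchy–Schwarz, $1\le L^2v^\top Sv$ for every unit $v$, so $\|P\|\le L^2$. This proves (b) for bounded $\rho$, and we may assume that $\rho$ is large.

**Few particles have negative radial curvature.** Let

$$J=\{i:s_i^\top(\nabla^2V(s_i)-P)s_i<0\}.$$

Consider perturbations $u_i=t_is_i$ with $t$ supported on $J$. Requiring the coordinate vectors of $u$ to lie in $W$ imposes $rk$ linear conditions on $t$. Requiring $\langle ts\rangle=0$ and $\langle tss^\top\rangle=0$ imposes $K_0$ more, and these give $\langle u\rangle=0$ and $B=0$. A nonzero solution would violate (6). Therefore

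$$|J|\le rk+K_0\le K_0(k+1).$$

**The residuals are small.** For $i\notin J$, condition (H) gives $s_i^\top Ps_i\le K$. Together with $\|P\|\le L^2$ and (10), this implies $|h_i|\le K$ outside $J$. Applying Lemma 1 to each coordinate of $h$ yields

$$\langle|h|^2\rangle\le K/\log\rho,\qquad\langle|h|^2\rangle_J\le K/\rho. \tag{11}$$

If $k=0$, these bounds hold because $h=0$.

**Most particles collapse to the mode.** Set $\epsilon=(\log\rho)^{-1/4}$ and $G=\{i\notin J:|h_i|\le\epsilon\}$. By (11) and Markov's inequality, the fraction $\delta$ of indices outside $G$ is at most $K\epsilon^2$. For $i\in G$,

$$\Delta(s_i)\le s_i^\top\nabla V(s_i)-s_i^\top Ps_i=s_i^\top h_i-s_i^\top P\mu .$$

Sum over $G$ and use $\langle s\rangle_G=(1-\delta)\mu-\langle s-\mu\rangle_{G^c}$. Cauchy–Schwarz and (10) give

$$\langle\Delta\rangle_G+(1-\delta)\mu^\top P\mu\le\epsilon\langle|s|\rangle+\sqrt{\delta\,\mu^\top P\mu}\le K\epsilon. \tag{12}$$

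The function $\Delta$ is positive away from $0$. It tends to infinity, since $\Delta(s)\ge V(s)-V(0)-K$. It is thus bounded below by a positive constant on $\{|s|\ge1/(4L)\}$. By (12) and the bound on $\delta$, at most a fraction $K\epsilon$ of the particles lie in that region.

Outside $J$, those particles have $s_i^\top Ps_i\le K$, and the others have $s_i^\top Ps_i\le1/16$. Equation (12) also gives $\mu^\top P\mu\le K\epsilon$. For large $\rho$ we conclude that

$$\langle(s-\mu)^\top P(s-\mu)\rangle_{J^c}\le2\langle s^\top Ps\rangle_{J^c}+2\mu^\top P\mu\le\tfrac18+K\epsilon\le\tfrac12. \tag{13}$$

**The precision is small.** Split the identity $\mathrm{tr}P=\langle|P(s-\mu)|^2\rangle$ between $J^c$ and $J$. On $J$, substitute $P(s_i-\mu)=\nabla V(s_i)-h_i$. By (13) and (11),

$$\|P\|\le\mathrm{tr}P\le\tfrac12\|P\|+\langle|\nabla V-h|^2\rangle_J\le\tfrac12\|P\|+K/\rho .$$

Hence $\|P\|\le2K/\rho$, which is Theorem 2(b).

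### D.4. Global minimizers

Apply the converse part of (F3) successively, in codimensions $k+1,\dots,k+r$, all less than $N$. This gives pairwise orthogonal vectors $f^1,\dots,f^r\in W\cap\mathbf 1^\perp$ with $\langle|f^l|\rangle=1$ and $\langle(f^l)^2\rangle\ge c\bar\rho$.

The configuration with these coordinate vectors is admissible. It has $\langle V\rangle\le V(0)+r\sup|\nabla V|$ and $\det S\ge(c\bar\rho)^r$. Since $V$ is bounded below, a global minimizer of $\mathcal E$ must also have $\det S\ge c\bar\rho^{\,r}$. Appendix D.2 bounds each of its eigenvalues by $K\bar\rho$, so each is at least $c\bar\rho$. With Proposition 1, this proves Theorem 2(c). ∎

## Appendix E. Fixed points for the quartic model ($N\ge D+1$)

Up to a constant, $\mathrm{KL}[q_s\|p_s]=\frac14(\mu^4+6\mu^2S+3S^2)-\frac12\log S$. The minimum is at $\mu=0$ and $S_*=1/\sqrt3$, and the excess is at least

$$\tfrac14\mu^4+\tfrac34(S-S_*)^2\ge\tfrac18\left(\mu^2+|S-S_*|\right)^2 .$$

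If $S<1/2$ the theorem follows, so assume $S\ge1/2$. Equation (5) gives $\langle s^4\rangle=1$, and hence $P\in[1,2]$. The weights $\omega_i=3s_i^2-P$ then satisfy

$$1\le\langle\omega^2\rangle^{1/2}\le5,\qquad\langle\omega\rangle=3\mu^2+3S-1/S\le7\left(\mu^2+|S-S_*|\right).$$

It suffices to prove $\langle\omega\rangle\ge c\sqrt{D/N}$. The range of $N$ forces $D\ge1/c_0$, so we may take $D$ large. We discard finitely many events of probability at most $K/N$.

Let $z_i\sim\mathcal N(0,I_D)$ be the standard normal vectors that generate the initial particles. Then $s_i=\alpha+v^\top z_i$ for some $(\alpha,v)$. By (F1) we may assume $\|\langle zz^\top\rangle\|\le9$. We bound the nuclear norm $\|H\|_*$ of $H=\langle\omega zz^\top\rangle$ from both sides.

**Upper bound from stability.** Apply (6) to $u_i=w^\top z_i$ with $\langle u\rangle=\langle us\rangle=0$. It shows that $H$ has at most two negative eigenvalues. Each is at least $-18$, because $\omega_i\ge-2$. Chebyshev's inequality gives $\langle(|z|^2-D)^2\rangle\le3D$. Therefore

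$$\|H\|_*\le\mathrm{tr}H+72=D\langle\omega\rangle+\langle\omega(|z|^2-D)\rangle+72\le D\langle\omega\rangle+K\sqrt D. \tag{14}$$

**Many weights are bounded away from zero.** We claim that, for an absolute $c_1>0$, at least a fraction $c_1$ of the indices have $|\omega_i|\ge c_1$.

First let $N\ge K_1D$, with $K_1$ a large constant. For $t\le1/2$, the condition $|\omega_i|<t$ confines $s_i$ to two intervals of length at most $Kt$. Since $|v|^2\ge S/9\ge1/18$, it confines $z_i$ to two slabs of Gaussian measure at most $Kt$. For small $t$, (F2) shows that these contain at most half of the points.

Now let $N<K_1D$. The residual $h=s^3-P(s-\mu)$ satisfies $\sum_ih_iz_i=0$ and $\langle|h|\rangle\le K$. By (F3) with $j=D$, $\langle h^2\rangle\le K$. Hence $\langle s^6\rangle\le K$ and $\langle|\omega|^3\rangle\le K$. If $\delta$ is the fraction of indices with $|\omega_i|\ge1/2$, Hölder's inequality gives $1\le\langle\omega^2\rangle\le\frac14+K\delta^{1/3}$. This proves the claim.

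Let $z_i'$ be the first $d=\lfloor c_2D\rfloor$ coordinates of $z_i$, with $c_2\le1/4$ a small constant. By (F2) in dimension $d$, for every unit $w\in\mathbb R^d$, at most a fraction $c_1/2$ of the indices have $|w^\top z_i'|\le c_1/4$. Together with the claim, this gives

$$R:=\langle\omega^2z'z'^\top\rangle\succeq cI. \tag{15}$$

**Lower bound from randomness.** First fix deterministic values of $(\alpha,v,P)$, and define $\omega$, $H$ and $R$ by the same formulas. Let $z_i''$ be the coordinates of $z_i$ in a $d$-dimensional subspace orthogonal to $v$ and to the first $d$ axes. Conditionally on all $(v^\top z_i,z_i')$, the block $\langle\omega z'z''^\top\rangle$ of $H$ has the law of $N^{-1/2}R^{1/2}\Xi$, where $\Xi$ is a $d\times d$ standard Gaussian matrix.

The function $\|\Xi\|_*$ is $\sqrt d$-Lipschitz. Its mean is at least $cd^{3/2}$, because $\|\Xi\|_*\ge\|\Xi\|_F^2/\|\Xi\|$. By Gaussian concentration, with probability at least $1-e^{-cD^2}$,

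$$\|H\|_*\ge c\,\lambda_{\min}(R)^{1/2}D^{3/2}/\sqrt N. \tag{16}$$

To apply this at the limit of the flow, we make it uniform in the parameters. A $D\times D$ standard Gaussian matrix has least singular value below $t/\sqrt D$ with probability at most $Kt$ (Edelman, 1988). In an orthonormal basis of $\mathbf 1^\perp$, the centered $z_i$ form an $(N-1)\times D$ standard Gaussian matrix. Taking $t=1/N$ shows that their empirical covariance is at least $N^{-4}I$. The parameters of our stable point therefore satisfy $|v|\le N^2$, $|\alpha|\le4N^2$ and $P\in[1,2]$.

Since $|z_i|\le3\sqrt N$, both $H$ and $R$ are $N^K$-Lipschitz in nuclear norm on this parameter set. A net with sufficiently small inverse-polynomial mesh has at most $e^{KD\log N}$ points. As $N\le D^2$, a union bound gives (16) on the net. It then holds on the whole set with an additive error of at most $1$.

Combining (14), (15) and (16) gives

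$$D\langle\omega\rangle\ge cD^{3/2}/\sqrt N-K\sqrt D .$$

For $N\le c_0D^2$ with $c_0$ small, the second term is at most half the first. This proves Theorem 3. ∎

## Appendix F. Global minimizers and Gaussian envelopes

Extend $\mathcal E$ to finitely supported probability measures $\nu$ with nonsingular covariance. Let $q_\nu$ be the Gaussian with the same first two moments, and let $Z=\int e^{-V}$. For every Gaussian $q$, the function $\log q$ is quadratic, so

$$\mathcal E(\nu)=\mathbb E_\nu[V+\log q]+\mathrm{KL}[q_\nu\|q]\ge-\log Z-D_\infty[p_s\|q]+\mathrm{KL}[q_\nu\|q]. \tag{17}$$

Let $\nu_j$ approach the infimum $\mathcal E_*$. The quadratic growth of $V$ makes $\mathcal E_*$ finite. It also bounds $\mathbb E_{\nu_j}V$, the means, the covariances and their inverses. Along a subsequence, the first three converge to $v_*$, $\mu_*$ and $S_*\succ0$. Put $q_*=\mathcal N(\mu_*,S_*)$.

Fix $s$ and $0\le t<1$. Passing to the limit in $\mathcal E((1-t)\nu_j+t\delta_s)\ge\mathcal E_*$ gives

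$$(1-t)v_*+tV(s)-\tfrac12\log\det\left(2\pi e(1-t)\left[S_*+t(s-\mu_*)(s-\mu_*)^\top\right]\right)\ge\mathcal E_* .$$

Equality holds at $t=0$, so the derivative there is nonnegative:

$$V(s)-v_*+\tfrac r2-\tfrac12(s-\mu_*)^\top S_*^{-1}(s-\mu_*)\ge0 .$$

This says that $V+\log q_*\ge\mathcal E_*$ everywhere, that is, $-\log Z-D_\infty[p_s\|q_*]\ge\mathcal E_*$. Combining this with the limit of (17) gives

$$D_\infty[p_s\|q]\ge D_\infty[p_s\|q_*]+\mathrm{KL}[q_*\|q]$$

for every Gaussian $q$. Hence $q_*$ is the unique minimizer $q_\infty$. Taking $q=q_\infty$ in (17) now gives

$$\mathrm{KL}[q_\nu\|q_\infty]\le\mathcal E(\nu)-\mathcal E_* .$$

When $N\le D+1$, every $N$-point configuration with $S\succ0$ is admissible. Rounding the weights of each $\nu_j$ to multiples of $1/N$ shows that the minimum of $\mathcal E$ over these configurations tends to $\mathcal E_*$. Proposition 1 completes the proof of Theorem 4. ∎

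**Proof of Corollary 1(a)** Minimizing $D_\infty[p_s\|q]$ amounts to maximizing $\inf(V+\log q)$. Since $\ell$ is Lipschitz, this infimum is finite only if $\mathrm{Cov}(q)\succeq T$. In that case,

$$\inf(V+\log q)\le V(\hat s)+\log q(\hat s)\le V(\hat s)-\tfrac12\log\det(2\pi T).$$

Convexity of $\ell$ gives $V(s)\ge V(\hat s)+\frac12(s-\hat s)^\top T^{-1}(s-\hat s)$. Hence $\mathcal N(\hat s,T)$ attains this bound. ∎
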